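# Temporal Consistency Forces History Dependence in Large Additive Koopman Lifts of Noise-Driven Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman models for control can be learned by requiring a covariance-normalized encoder to follow an additive linear model. Exact models of this kind are exceptional, which leaves open how good approximate ones can be. We study this question for stationary, white-noise-driven, fully actuated mechanical systems with scalar viscous damping and a regular confining potential. The Duffing oscillator is an example. For every causal encoder with $N$ coordinates and identity covariance, the consistency loss $\mathcal L_{\rm cons}$ and the fraction $d$ of variance not determined by the physical state satisfy
$$\sqrt{(1-\mathcal L_{\rm cons})_+}\le\sqrt d+\sqrt{\bar\kappa/N},$$
where $\bar\kappa<\infty$ depends only on the system and the prediction times. The constant is optimal: the least loss of a state-based lift is $1-(\bar\kappa+o(1))/N$. As the horizon grows, $\bar\kappa$ tends to the linear input memory of all nonlinear observables together. We prove that this memory is at most the state dimension, with equality only for quadratic potentials. Bounds on both Gramians of approximate lifts follow. Without mechanical structure the memory bound fails: smooth planar systems can carry arbitrarily accurate, fully controllable lifts of any prescribed dimension. A qualitative form of the main inequality holds for bounded sampled inputs, under density and fourth-moment conditions.

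## 1. Introduction

A lifted model $\dot z=Az+Bu$ makes linear estimation and predictive control available for a nonlinear plant [2]. Bartzioka and Khosravi [1] learn such a model from input-output windows. They normalize the encoded state by its covariance and then improve an observability criterion, with constraints on output prediction and on the temporal consistency of the encoder.

Three of their structural results concern exact models. An exact observable encoder is a function of the physical state [1, Proposition 1]. The controllability matrix of an exact lift has rank at most the state dimension $n$ [1, Corollary 1]. The Duffing oscillator has only locally constant exact lifts [1, Proposition 5]. The authors point out that the rank bound may fail for approximate models and that good Duffing approximations are not excluded. One might therefore hope that a sufficiently large lift can be nearly consistent, nearly state-based, and well conditioned for control.

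Related work also concentrates on exactness. Shang et al. [3] characterize the discrete-time systems with exact linear embeddings, and Deka [4] gives geometric conditions in continuous time. Heeg and Worthmann [5] show that, under a mild controllability condition, an exact lift containing the coordinate maps forces affine dynamics. They bound the modelling bias from above and observe numerically that its input-dependent part can grow with the dictionary. These results give no lower bound that is uniform over dictionaries and history-dependent encoders.

Our bound has two ingredients. The first measures how well the initial state predicts whitened observables. This is the variational score of Wu and Noé [6], developed for processes without a measured input. The second measures how much the observables depend linearly on the input. This is a memory capacity in the sense of Jaeger [7]; see [8, 9] for extensions. Known bounds limit the capacity of $N$ observables to $N$, and for linear systems the capacity equals the controllability rank [10]. We need a bound for all observables at once. To our knowledge, the bound by $n$ proved here for nonlinear mechanical systems is new.

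We make three contributions.

1. For the white-noise-driven mechanical systems of Section 2, an exact identity shows that the total input memory is at most $n$, and strictly smaller for every nonquadratic potential (Proposition 1). A planar construction shows that no bound in terms of $n$ holds for general control-affine systems (Proposition 5).
2. For the same mechanical systems, we bound consistency in terms of history dependence for every normalized causal encoder (Proposition 2). Both the constant and the limiting trade-off are sharp (Propositions 3 and 4). A version without a rate covers bounded sampled inputs under additional hypotheses (Proposition 6).
3. In the white-noise setting, we obtain a trace bound on the controllability Gramian that survives approximation. We also limit the number of observability eigenvalues that can substantially exceed the squared prediction error (Corollaries 1 and 2).

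Section 2 fixes the setting. Section 3 proves the bounds, and Section 4 shows that they are attained asymptotically. Section 5 treats the planar and Duffing examples, and Section 6 concludes.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

Consider
$$\dot q=v,\qquad \dot v=-\nabla V(q)-\gamma v+\sigma u,\qquad y=h(x),\tag{1}$$
with $q,v,u\in\mathbb R^m$, state $x=(q,v)$ of dimension $n=2m$, and $\gamma,\sigma>0$. The potential $V$ is smooth, all its derivatives grow at most polynomially, and
$$q\cdot\nabla V(q)\ge C_1|q|^2-C_2,\qquad \|\nabla^2V(q)\|\le C_2\bigl(1+|\nabla V(q)|\bigr)\tag{2}$$
for some $C_1,C_2>0$. Convexity is not assumed.

The measured input is white noise, $u=\dot w$, where $w$ is a two-sided standard Brownian motion. We use the stationary solution. Its state has law
$$d\mu\propto e^{-\mathcal E/\theta}dx,\qquad \mathcal E=V(q)+\tfrac12|v|^2,\qquad \theta=\frac{\sigma^2}{2\gamma},$$
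and we assume that $h$ is square integrable under $\mu$. The information $\mathcal F_t$ available at time $t$ contains all past states, inputs and sensor noise. Later increments of $w$ are independent of it.

**Definition 1 (Consistency and history dependence).** A *normalized encoder* is an $\mathcal F_t$-adapted process $z_t\in\mathbb R^N$ such that the law of $(x_t,z_t)$ does not depend on $t$ and $\operatorname{Cov}z_t=I_N$. Given matrices $A,B$, set
$$\hat z_t=e^{At}z_0+\xi_t,\qquad \xi_t=\int_0^te^{A(t-s)}B\,dw_s,\qquad \zeta_t=z_t-\mathbb E[z_t\mid x_t].$$
For a sampling interval $\Delta t>0$ and a horizon of $H$ steps, define
$$c_t=\frac1N\mathbb E|z_t-\hat z_t|^2,\qquad \mathcal L_{\rm cons}=\frac1H\sum_{i=1}^Hc_{i\Delta t},\qquad d=\frac1N\mathbb E|\zeta_0|^2.$$
The encoder is *state-based* if $d=0$.

This class contains window encoders of any length and architecture. The quantity $\mathcal L_{\rm cons}$ is the population version of the consistency loss in [1] under exact normalization. Predicting the mean gives loss $1$.

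The history dependence $d$ lies in $[0,1]$. If two histories are drawn independently given the same final state, their encodings have mean squared distance $2Nd$. Such distances are bounded from above in [1, Proposition 2]; we bound them from below.

**Notation.** Let $\mathcal H$ be the mean-zero subspace of $L^2(\mu)$. For functions and random vectors, $\|\cdot\|$ is the $L^2$ norm. The Hilbert–Schmidt norm on $\mathcal H$ is $\|\cdot\|_{\rm HS}$, and $\mathcal S_p$ is the class of operators with $p$-summable singular values. Orthogonal projections $\Pi$ act componentwise on vectors. The Gramians are
$$W_{{\rm c},t}=\int_0^te^{As}BB^\top e^{A^\top s}ds,\qquad W_{{\rm o},t}=\int_0^te^{A^\top s}C^\top Ce^{As}ds.$$

### 2.2. Koopman semigroup of the excited system

Let $P_t\psi(x)=\mathbb E[\psi(x_t)\mid x_0=x]$. We use two published facts.

**(F1)** $P_t$ is a strongly continuous contraction semigroup on $L^2(\mu)$. Its generator is the closure from $C_c^\infty$ of
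$$L=v\cdot\nabla_q-\nabla V\cdot\nabla_v-\gamma\mathcal N,\qquad \mathcal N=v\cdot\nabla_v-\theta\Delta_v.$$
See [11, Section 5.2].

**(F2)** Under the Hessian bound in (2), there is a constant $C_3$ such that $\|\nabla_xP_t\psi\|\le C_3t^{-3/2}\|\psi\|$ for $0<t\le1$. See [12, Appendix A.21]; rescaling reduces (1) to the unit coefficients used there.

By a cutoff argument, smooth functions whose derivatives all grow at most polynomially belong to the domain of every power of $L$.

Let $\psi^{(k)}$ be the component of $\psi$ of Hermite degree $k$ in $v$, so that $\mathcal N\psi^{(k)}=k\psi^{(k)}$. The velocity reversal $R\psi(q,v)=\psi(q,-v)$ multiplies this component by $(-1)^k$. Integration by parts and (F1) give the standard identities
$$P_t^*=RP_tR,\tag{3}$$
$$\|\psi\|^2-\|P_t\psi\|^2=\sigma^2\int_0^t\|\nabla_vP_s\psi\|^2ds=2\gamma\int_0^t\sum_kk\,\|(P_s\psi)^{(k)}\|^2ds.\tag{4}$$

The following two lemmas are proved in Appendix A. The second is a form of the Furutsu–Novikov formula.

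**Lemma 1 (Compactness and decay).** For every $t>0$, $P_t$ is Hilbert–Schmidt on $\mathcal H$, and $\|P_t\|_{\rm HS}\to0$ exponentially as $t\to\infty$. For every $\varepsilon>0$, $(I-\varepsilon L^*)^{-1}\in\mathcal S_{4n+2}$.

**Lemma 2 (Correlation with the input).** Let $\varphi_j=\sigma v_j/\theta$. For $\psi\in\mathcal H$ and $f\in L^2(0,t;\mathbb R^m)$,
$$\mathbb E\Bigl[\psi(x_t)\int_0^tf^\top dw\Bigr]=\sum_{j=1}^m\int_0^tf_j(s)\,\langle P_{t-s}\psi,\varphi_j\rangle\,ds.$$

Note that $\|\varphi_j\|^2=2\gamma$ and $R\varphi_j=-\varphi_j$. Also, $\langle\psi,\varphi_j\rangle=\sigma\int\partial_{v_j}\psi\,d\mu$ whenever $\partial_{v_j}\psi\in L^2(\mu)$.

## 3. Control-relevant limits of additive representations

### 3.1. Input memory of the nonlinear state

Let $\mathcal W_t$ be the space of linear input functionals $\int_0^tf^\top dw$ with deterministic $f\in L^2$.

**Definition 2 (Input memory).** For an orthonormal basis $(\psi_i)$ of $\mathcal H$, set
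$$\mathsf M_t=\sum_i\|\Pi_{\mathcal W_t}\psi_i(x_t)\|^2,\qquad \mathsf M=\sup_{t>0}\mathsf M_t.$$

This is the variance explained linearly by the input, summed over a complete dictionary. It does not depend on the basis, and it is defined for any stationary system driven by white noise. For (1), Lemma 2, Parseval's identity and (3) give
$$\mathsf M_t=\sum_j\int_0^t\|P_s^*\varphi_j\|^2ds=\sum_j\int_0^t\|P_s\varphi_j\|^2ds.\tag{5}$$

**Proposition 1 (Memory identity).** For system (1), let
$$a_k=\sum_{j=1}^m\int_0^\infty\|(P_s\varphi_j)^{(k)}\|^2ds.$$
Then
$$\mathsf M=n-4\sum_{k\ge2}\lfloor k/2\rfloor\,a_k\le n.\tag{6}$$
Equality holds if and only if $V$ is a quadratic polynomial.

*Proof.* By (5) and Lemma 1, $\mathsf M=\sum_ka_k<\infty$. Apply (4) to each $\varphi_j$ and let $t\to\infty$. Since $\|\varphi_j\|^2=2\gamma$,
$$\sum_kk\,a_k=m.\tag{7}$$

This identity does not control $a_0$, which comes from functions of position alone. To control it, use (3):
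$$\sum_k(-1)^k\|(P_s\varphi_j)^{(k)}\|^2=\langle P_s\varphi_j,RP_s\varphi_j\rangle=\langle\varphi_j,RP_{2s}\varphi_j\rangle=-\langle\varphi_j,P_{2s}\varphi_j\rangle.$$
The right-hand side is a multiple of the velocity autocorrelation, whose Green–Kubo integral vanishes for a confined particle. Explicitly, let $\bar q_j$ be $q_j$ minus its mean. Then $L\bar q_j=v_j$ and $\langle\varphi_j,\bar q_j\rangle=0$, so
$$\int_0^t\langle\varphi_j,P_{2s}\varphi_j\rangle\,ds=\frac{\sigma}{2\theta}\langle\varphi_j,P_{2t}\bar q_j\rangle\longrightarrow0.$$
Hence
$$\sum_k(-1)^ka_k=0.\tag{8}$$
Combining (7) and (8) gives
$$n-\mathsf M=\sum_k\bigl(2k+(-1)^k-1\bigr)a_k=4\sum_k\lfloor k/2\rfloor a_k.$$

If $V$ is quadratic, $P_s$ preserves affine functions of $x$, so $a_k=0$ for $k\ge2$.

Conversely, suppose that these $a_k$ vanish. Then $P_sv_j$ lies for every $s$ in the closed subspace of functions affine in $v$. Differentiating at $s=0$ shows that every $L^iv_j$ lies there too. Since $\partial_jV=-(L+\gamma)v_j$, the function
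$$L^2\partial_jV=v^\top\nabla^2(\partial_jV)\,v-(\nabla V+\gamma v)\cdot\nabla\partial_jV$$
is affine in $v$. All third derivatives of $V$ therefore vanish. ∎

Thus a complete dictionary of an anharmonic oscillator carries strictly less linear input memory than the $n$ coordinates of a harmonic one.

### 3.2. Consistency and history dependence

Every component of an additive prediction belongs to the orthogonal sum $\mathcal A_t=L^2(\mathcal F_0)\oplus\mathcal W_t$. By the Markov property and Lemma 2, each $\psi\in\mathcal H$ satisfies
$$\|\Pi_{\mathcal A_t}\psi(x_t)\|^2=\|P_t\psi\|^2+\sum_j\int_0^t\langle P_s\psi,\varphi_j\rangle^2ds=:\langle\psi,Q_t\psi\rangle.$$
The operator $Q_t$ satisfies $0\preceq Q_t\preceq I$. Write
$$\kappa_t=\operatorname{tr}Q_t=\|P_t\|_{\rm HS}^2+\mathsf M_t,\qquad \rho_t=\|Q_t\|,$$
and let $\bar\kappa,\bar\rho$ be their averages over $t=\Delta t,\dots,H\Delta t$. Lemma 1 and Proposition 1 show that $\bar\kappa$ is finite and that, for fixed $\Delta t$,
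$$\lim_{H\to\infty}\bar\kappa=\mathsf M\le n.\tag{9}$$

**Proposition 2 (Consistency forces history dependence).** For system (1), every normalized encoder and every pair $A,B$ satisfy
$$\sqrt{(1-\mathcal L_{\rm cons})_+}\le\sqrt d+\sqrt{\min\{\bar\kappa/N,\ \bar\rho\}}.\tag{10}$$
More generally, if $S\in\mathbb R^{r\times N}$ has orthonormal rows, then
$$\sqrt{(r-N\mathcal L_{\rm cons})_+}\le\|S\zeta_0\|+\sqrt{\min\{\bar\kappa,\ r\bar\rho\}}.\tag{11}$$
If $m=1$ and $V$ is not quadratic, then $\bar\rho<1$.

*Proof.* Fix $t$ and write
$$Z=S(z_t-\mathbb Ez_t)=\Psi(x_t)+S\zeta_t,\qquad \Psi(x_t)=\mathbb E[Z\mid x_t].$$
We have $\|Z\|^2=r$, and the components of $S(\hat z_t-\mathbb Ez_t)$ belong to $\mathcal A_t$. Pythagoras' theorem gives $\|\Pi_{\mathcal A_t}Z\|^2\ge r-Nc_t$.

Since $\operatorname{Cov}\Psi\preceq I_r$, the components of $\Psi$ satisfy $\sum_i\psi_i\otimes\psi_i\preceq I$ on $\mathcal H$. Hence
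$$\|\Pi_{\mathcal A_t}\Psi(x_t)\|^2=\sum_{i=1}^r\langle\psi_i,Q_t\psi_i\rangle\le\min\{\kappa_t,r\rho_t\}.$$
The triangle inequality now gives
$$r-Nc_t\le\Bigl(\|S\zeta_0\|+\sqrt{\min\{\kappa_t,r\rho_t\}}\Bigr)^2.$$
Averaging over the prediction times and applying Minkowski's inequality proves (11). The choice $S=I_N$ gives (10).

For the last claim, let $m=1$. By (4),
$$\|\psi\|^2-\langle\psi,Q_t\psi\rangle=\sigma^2\int_0^t\operatorname{Var}_\mu(\partial_vP_s\psi)\,ds.$$
Suppose that $\rho_t=1$. Since $Q_t$ is compact, this expression vanishes for some nonzero $\psi\in\mathcal H$. Then $P_s\psi=a(s,q)+b(s)v$ for $0<s<t$.

We finish by comparing coefficients, as in [1, Proposition 5]. The equation $\partial_sP_s\psi=LP_s\psi$ gives, in distributions,
$$\partial_qa=b'+\gamma b,\qquad \partial_sa=-bV'.$$
The first relation implies $\partial_q^2a=0$, so the second implies $b(s)V'''(q)=0$. Thus $b=0$ and $a$ is constant. This forces $\psi=0$, a contradiction. ∎

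In particular, state-based lifts have $\mathcal L_{\rm cons}\ge1-\bar\kappa/N$. Their loss approaches or exceeds that of the constant predictor as the dictionary grows. For arbitrary encoders, (10) implies
$$\mathcal L_{\rm cons}+d\ge1-2\sqrt{\bar\kappa/N}.\tag{12}$$
A large encoder can therefore be nearly consistent only if almost all its variance is left unexplained by the current state.

**Remark 1 (Regularized normalization).** Suppose that a raw encoder with covariance $\Sigma_z$ is whitened using $\Sigma_z+\beta I$, as in the experiments of [1]. Then $\operatorname{Cov}z_t\preceq I_N$, and the same proof gives
$$\operatorname{tr}\bigl(\Sigma_z(\Sigma_z+\beta I)^{-1}\bigr)\le N\mathcal L_{\rm cons}+\bigl(\sqrt{Nd}+\sqrt{\bar\kappa}\bigr)^2.$$
The restriction then applies to the effective dimension on the left.

### 3.3. Controllability and observability of approximate lifts

An arbitrarily small perturbation can make an uncontrollable pair controllable, so the rank bound in [1] is not stable. The following trace bound is.

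**Corollary 1 (Controllability of an approximate lift).** For system (1), every normalized encoder, every pair $A,B$ and every $t>0$ satisfy
$$\operatorname{tr}W_{{\rm c},t}\le\bigl(\sqrt{\mathsf M}+\sqrt{Nc_t}+\sqrt{Nd}\bigr)^2.$$
If the encoder is state-based and $B$ minimizes $c_t$ for the given $A$, then
$$\operatorname{tr}W_{{\rm c},t}\le\mathsf M\le n,$$
regardless of the size of the error.

*Proof.* The Itô isometry gives $\operatorname{tr}W_{{\rm c},t}=\|\xi_t\|^2$. With $\Psi$ as above and $S=I_N$,
$$\xi_t=\Pi_{\mathcal W_t}\hat z_t=\Pi_{\mathcal W_t}\bigl(\Psi(x_t)+\zeta_t+\hat z_t-z_t\bigr).$$
Since $\operatorname{Cov}\Psi\preceq I_N$, we have $\|\Pi_{\mathcal W_t}\Psi(x_t)\|^2\le\mathsf M$. The triangle inequality proves the first bound.

If $B$ is optimal, differentiating $c_t$ with respect to a scalar multiplier of $B$ gives $\|\xi_t\|^2=\mathbb E[z_t^\top\xi_t]$. For $d=0$, the right-hand side is at most $\sqrt{\mathsf M}\,\|\xi_t\|$. ∎

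**Corollary 2 (Observability of an approximate lift).** For system (1), a normalized encoder and any $A,B,C$, let
$$e_T^2=\int_0^T\mathbb E|h(x_s)-C\hat z_s|^2ds.$$
If $N\mathcal L_{\rm cons}+\bar\kappa<r\le N$, then the $r$th largest eigenvalue of $W_{{\rm o},T}$ satisfies
$$\lambda_r(W_{{\rm o},T})\le\frac{e_T^2}{\bigl(\sqrt{r-N\mathcal L_{\rm cons}}-\sqrt{\bar\kappa}\bigr)^2}.$$

*Proof.* Decompose the output error as
$$h(x_s)-C\hat z_s=\bigl(h(x_s)-Ce^{As}\mathbb E[z_0\mid x_0]-C\xi_s\bigr)-Ce^{As}\zeta_0.$$
The bracket is a function of $x_0$ and the future increments of $w$. Given these variables, $\zeta_0$ has mean zero. The two terms are therefore orthogonal, and
$$e_T^2\ge\mathbb E[\zeta_0^\top W_{{\rm o},T}\zeta_0].$$
Let the rows of $S$ be $r$ leading orthonormal eigenvectors of $W_{{\rm o},T}$. Then $e_T^2\ge\lambda_r\|S\zeta_0\|^2$, and (11) completes the proof. ∎

The same argument applies to sampled Gramians, with sums in place of integrals. It limits what the constrained optimization in [1] can achieve in this setting: eigenvalues with index well beyond $N\mathcal L_{\rm cons}+\bar\kappa$ can be large only if the prediction error is large.

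## 4. Attainability of the bounds

### 4.1. State-based liftings

Proposition 2 allowed any predictor in $\mathcal A_t$. We now show that, asymptotically, nothing is lost by requiring one pair $A,B$ to serve all prediction times.

**Proposition 3 (Optimal constant).** Fix system (1), $\Delta t$ and $H$. As $N\to\infty$, the infimum over normalized state-based encoders and matrices $A,B$ satisfies
$$\inf\mathcal L_{\rm cons}=1-\frac{\bar\kappa+o(1)}N.$$
Smooth liftings suffice.

*Proof.* The lower bound follows from (10).

For the upper bound, take a smooth orthonormal basis of $\mathcal H$ and use its first $N$ elements as the lifting. Identify their span $E_N$ with $\mathbb R^N$, and let $\Pi_N$ be the projection onto it. Write $b_j\in E_N$ for the columns of $B$. The matrix $\mathbb E[z_tz_0^\top]$ represents $\Pi_NP_t^*|_{E_N}$. Expanding $c_t$, applying Lemma 2 and completing squares gives
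$$Nc_t=N-\kappa_t+\|e^{At}\Pi_N-P_t^*\|_{\rm HS}^2+\sum_j\int_0^t\|e^{As}b_j-P_s^*\varphi_j\|^2ds.\tag{13}$$
It remains to make the last two terms small.

Fix $\varepsilon>0$ and set
$$k=2n+1,\qquad J=(I-\varepsilon L^*)^{-1},\qquad J_N=\Pi_NJ|_{E_N}.$$
For nonzero $\psi\in E_N$, dissipativity gives $\langle J_N\psi,\psi\rangle\ge\|J\psi\|^2>0$, and also $\|J\psi\|\ge\|J_N\psi\|$. Hence $J_N$ is invertible and $L_N=(I-J_N^{-1})/\varepsilon$ is dissipative. The spectrum of $I-\varepsilon L_N$ has real part at least one, so its principal logarithm is a real matrix. Define
$$A=L_N-\frac{k}{\Delta t}\log(I-\varepsilon L_N),\qquad b_j=J_N\Pi_N(I-\varepsilon L^*)\varphi_j.$$
Then $e^{As}=e^{L_Ns}J_N^{ks/\Delta t}$.

The Trotter–Kato theorem states that, for contraction semigroups, strong convergence of the resolvents at one positive point implies strong convergence of the semigroups, uniformly on bounded intervals [13, Theorem III.4.8]. Extending $L_N$ by zero on $E_N^\perp$, we obtain $e^{L_Ns}\Pi_N\to P_s^*$ in this sense.

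By Lemma 1, $\Pi_NJ\Pi_N\to J$ in $\mathcal S_{2k}$. Hölder's inequality then gives $J_N^k\Pi_N\to J^k$ in Hilbert–Schmidt norm. Left multiplication by a bounded, strongly convergent sequence preserves such convergence. Thus, for $t=i\Delta t$,
$$e^{At}\Pi_N\to J^{ki}P_t^*\quad\text{in Hilbert–Schmidt norm}.$$
As $\varepsilon\to0$, $J\to I$ strongly, so this limit tends to $P_t^*$ in the same norm.

For the input term, $b_j\to\varphi_j$ and
$$L_Nb_j=\frac{b_j-\Pi_N(I-\varepsilon L^*)\varphi_j}{\varepsilon}\to L^*\varphi_j.$$
For $\alpha>0$, the formula
$$J_N^\alpha=\frac1{\Gamma(\alpha)}\int_0^\infty r^{\alpha-1}e^{-r}e^{\varepsilon rL_N}dr$$
gives $\|J_N^\alpha b_j-b_j\|\le\alpha\varepsilon\|L_Nb_j\|$. Consequently,
$$\limsup_{N\to\infty}\ \sup_{0\le s\le H\Delta t}\|e^{As}b_j-P_s^*\varphi_j\|\le kH\varepsilon\|L^*\varphi_j\|.$$
Average (13) over the prediction times, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

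### 4.2. History-dependent encoders

**Proposition 4 (Optimal limiting trade-off).** Fix system (1), $\Delta t$, $H$, a window length $T_\eta>0$, integers $0\le r\le N$, and $\varepsilon>0$. There are matrices $A,B$ and a normalized encoder, depending on the current state and the input over the last $T_\eta$ time units, such that
$$\mathcal L_{\rm cons}\le\frac rN+\varepsilon,\qquad d\le1-\frac rN.$$

*Proof.* Choose a Hurwitz pair $(A_0,B_0)$ of order $N-r$ whose infinite-horizon controllability Gramian is the identity. Any controllable Hurwitz pair has this form after a change of basis. Since $A_0+A_0^\top=-B_0B_0^\top$, we have $\|e^{A_0s}\|\le1$.

Let $\Psi$ have $r$ orthonormal components in $\mathcal H$. Put $f_\lambda(s)=\sqrt\lambda\,e^{\lambda A_0s}B_0$ and
$$z_t=\begin{bmatrix}\Psi(x_t)\\ \int_{t-T_\eta}^tf_\lambda(t-s)\,dw_s\end{bmatrix},\qquad A=\begin{bmatrix}-\lambda I&0\\0&\lambda A_0\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \sqrt\lambda B_0\end{bmatrix}.$$

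As $\lambda\to\infty$, the second block differs by $o(1)$ in $L^2$ from the stationary state of its linear model. Its covariance therefore tends to the identity and its consistency error tends to zero. The mean squared error of the first block tends to $r$.

Moreover, $f_\lambda\to0$ weakly in $L^2$, so Lemma 2 shows that the cross-covariance of the blocks tends to zero. The whitening transformation thus tends to the identity and does not change the limiting loss. After whitening, an $r$-dimensional space of linear combinations is still state-based. Hence $d\le1-r/N$. ∎

Together with (12), this shows that the line $\mathcal L_{\rm cons}+d=1$ is the exact limiting frontier.

## 5. Examples

### 5.1. Planar systems with controllable overcomplete lifts

The bound $\mathsf M\le n$ resembles a dimension count. The next example shows that it depends on the mechanical structure. The construction uses the familiar device of storing symbols in the digits of a real variable [14].

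**Proposition 5 (No general bound in terms of the state dimension).** Let $(A,B)$ be a single-input Hurwitz pair of order $N$ with $W_{{\rm c},\infty}=I_N$, and let $\varepsilon>0$. There is a smooth system
$$\dot a=F(a,\tau)+u,\qquad\dot\tau=1,$$
with $a\in\mathbb R$ and $\tau$ on a circle, that has a stationary solution under white noise with the following properties. A smooth, bounded, normalized state-based lifting satisfies $c_t\le\varepsilon$ for all $t>0$, and $\mathsf M\ge(1-\varepsilon)N$.

*Proof.* **Reduction.** Let $z_t^\circ=\int_{-\infty}^te^{A(t-s)}B\,dw_s$, which has identity covariance. It suffices to make $\|z_0^\circ-\mathbb E[z_0^\circ\mid x_0]\|$ arbitrarily small.

Indeed, smooth approximation, centring and whitening then give a bounded normalized $\Psi$ with $\|\Psi(x_0)-z_0^\circ\|^2\le N\varepsilon/4$. Since $z^\circ$ follows the linear model exactly and $\|e^{At}\|\le1$, stationarity gives $c_t\le\varepsilon$. The components of $z_0^\circ$ are orthonormal linear functionals of the past input, so also
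$$\mathsf M\ge\|\mathbb E[z_0^\circ\mid x_0]\|^2\ge(1-\varepsilon)N.$$

We construct a causal solution of $da=F(a,t)dt+dw$ whose joint law with the input has period $K\ell$. An independent uniform shift of time then makes it stationary.

**Digits to be stored.** Set $\omega_k=w_{k\ell}-w_{(k-1)\ell}$, and let $D_k$ be the integer nearest to $\omega_k/\delta$. For small $\ell$ and large $T$, the vector $z_t^\circ$ is close in $L^2$ to a linear function of $\omega_1,\dots,\omega_{\lfloor t/\ell\rfloor}$, uniformly in $t\ge T$.

Choose $K$ so that $T/(K\ell)$ is small. Then choose $\delta$ small, replace $\omega_k$ by $\delta D_k$, and truncate the resulting estimates. This gives uniformly bounded functions of $t$ and $D_1,\dots,D_{\lfloor t/\ell\rfloor}$ whose mean squared error, averaged over a period, is arbitrarily small. It remains to recover these digits from $(a_t,t)$ with arbitrarily small time-averaged failure probability.

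**Ideal storage rule.** Choose an integer $\Lambda$ such that, with probability as close to one as required,
$$|w_{k\ell+s}-w_{k\ell}|<\Lambda\delta\qquad(0\le k<K,\ 0\le s\le\ell).\tag{14}$$
Put $b=2\Lambda+1$ and $G(a)=b\delta\operatorname{round}(a/\delta)$. The recursion $\alpha_0=0$, $\alpha_k=G(\alpha_{k-1}+\omega_k)$ gives, almost surely,
$$\alpha_k=b\delta\sum_{i=1}^kb^{k-i}D_i.$$
Suppose that (14) holds and $k\ell\le t<(k+1)\ell$. Any number within $\delta/2$ of $\alpha_k+w_t-w_{k\ell}$ determines $\alpha_k$ as the nearest multiple of $b\delta$. Since $|D_i|\le\Lambda$, the balanced base-$b$ expansion then determines $D_1,\dots,D_k$.

**Smooth realization.** Let $G_\nu$ be a mollification of $G$ at scale $\nu$, plus the function $\nu a$. Its derivative is bounded above and away from zero. As $\nu\to0$, it converges to $G$ locally uniformly away from the jumps. The maps $G_{\nu,s}=(1-s)\operatorname{id}+sG_\nu$, $0\le s\le1$, form the flow of the smooth field
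$$X(a,s)=(G_\nu-\operatorname{id})\bigl(G_{\nu,s}^{-1}(a)\bigr),$$
which is globally Lipschitz in $a$.

On each short interval $[k\ell-\eta,k\ell]$, let $s(t)$ increase smoothly from $0$ to $1$, with all derivatives vanishing at the endpoints. On that interval, set
$$F(a,t)=\begin{cases}\dot s(t)\,X(a,s(t)),&1\le k<K,\\ \dot s(t)\,(\log\lambda)\,a,&k=K,\end{cases}$$
where $0<\lambda<1$. Set $F=0$ elsewhere and extend periodically.

Without noise, these intervals apply the maps $G_\nu$ and $a\mapsto\lambda a$, respectively. With noise, Grönwall's inequality bounds each error by the oscillation of $w$ on the interval times a constant independent of $\eta$ and of the initial value. The errors are therefore $O(\sqrt\eta)$ in $L^2$.

There is a constant $C_\nu$, independent of $\lambda$ and $\eta$, such that the period map is pathwise $\lambda C_\nu$-Lipschitz and
$$\|a_{K\ell}\|\le\lambda C_\nu(\|a_0\|+1)+O(\sqrt\eta).$$
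If $\lambda C_\nu\le1/2$, the solutions started from zero at times $-iK\ell$ converge in $L^2$ as $i\to\infty$. Their limit is the required periodic solution, and it satisfies $\|a_0\|\le2\lambda C_\nu+O(\sqrt\eta)$.

Let $\nu\to0$, choosing $\lambda$ and then $\eta\to0$ so that $a_0$ and all the above errors tend to zero. Almost surely, $\alpha_{k-1}+\omega_k$ is not a jump point of $G$. Induction therefore gives $a_{k\ell}\to\alpha_k$ in probability for $k<K$. Outside the short intervals, $a_t=a_{k\ell}+w_t-w_{k\ell}$. Those intervals occupy a vanishing fraction of the period, so the digits can be recovered as required. ∎

The cylinder is diffeomorphic to the punctured plane, so this is a control-affine system with $n=2$. By [1, Corollary 1], its smooth exact lifts have controllability rank at most two. Its approximate lift nevertheless has $N$ Gramian eigenvalues equal to one. The system depends on $(A,B)$ and $\varepsilon$.

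### 5.2. Controlled Duffing oscillator

The oscillator in [1] is (1) with $m=1$, $\gamma=1/2$ and $V(q)=q^4-q^2/2$. This potential satisfies (2). For white noise of any positive intensity, Propositions 1 and 2 give $\mathsf M<2$ and
$$\mathcal L_{\rm cons}\ge\max\{1-\bar\rho,\ 1-\bar\kappa/N\}>0$$
for every normalized state-based lift. The nonexistence of exact lifts thus extends to a positive error floor, uniform over all dictionaries and dimensions.

By (9), $\bar\kappa<2$ for all sufficiently long horizons. At such horizons, a state-based lift with $N=6$ has loss above $2/3$. An encoder with $N=50$ and loss at most $0.1$ has $d>0.56$.

The limiting trade-off does not require white noise or stationarity.

**Proposition 6 (Sampled inputs).** Fix an experiment on any system with state in $\mathbb R^n$, and fix a time $t>0$. Let $U\in\mathbb R^\ell$ be the square-integrable vector of held inputs on $[0,t]$. Assume that the conditional law of $x_t$ given the past $\mathcal F_0$ almost surely has a Lebesgue density.

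For every $K$ there is a sequence $\delta_N\to0$ with the following property. Suppose that
$$\operatorname{Cov}z_t=I_N,\qquad\mathbb E|z_t-\mathbb Ez_t|^4\le KN^2,$$
and that $\hat z_t$ is a square-integrable $\mathcal F_0$-measurable vector plus a constant matrix times $U$. Then, with $d$ evaluated at time $t$,
$$\sqrt{(1-c_t)_+}\le\sqrt d+\delta_N.$$

*Proof.* Let $\nu$ be the law of $x_t$. Dividing the conditional Lebesgue density by its expectation gives a conditional density $p$ with respect to $\nu$. By dominated convergence,
$$\epsilon_\Lambda:=\mathbb E\int(p-\Lambda)_+\,d\nu\to0\qquad(\Lambda\to\infty).$$

Set $\Psi(x_t)=\mathbb E[z_t-\mathbb Ez_t\mid x_t]$. Then $\operatorname{Cov}\Psi\preceq I_N$ and $\int|\Psi|^4d\nu\le KN^2$. Split
$$\mathbb E[\Psi(x_t)\mid\mathcal F_0]=\int\min(p,\Lambda)\,\Psi\,d\nu+\int(p-\Lambda)_+\Psi\,d\nu.$$
By Bessel's inequality, the first term has squared length at most $\int\min(p,\Lambda)^2d\nu\le\Lambda$. Two applications of the Cauchy–Schwarz inequality bound the mean square of the second by
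$$\mathbb E\int(p-\Lambda)_+|\Psi|^2d\nu\le N\sqrt{K\epsilon_\Lambda}.$$

The predictor space $\mathcal A=L^2(\mathcal F_0)+\operatorname{span}(U_1,\dots,U_\ell)$ adds at most $\ell$ dimensions to $L^2(\mathcal F_0)$. Each contributes at most one to the squared norm of the projection. Hence
$$\frac1N\|\Pi_{\mathcal A}\Psi(x_t)\|^2\le\delta_N^2:=\inf_{\Lambda>0}\Bigl(\frac{\ell+2\Lambda}N+2\sqrt{K\epsilon_\Lambda}\Bigr),$$
and $\delta_N\to0$. The projection argument of Proposition 2 completes the proof. ∎

For Duffing, the density assumption holds if $x_0$ has a density and $U$ consists of at least two equally spaced input values with a joint conditional density given the past. Independent uniform values in $[-1,1]$ are one example.

To verify this, note that $(x_0,U)\mapsto x_t$ is real analytic. Its Jacobian minor with respect to the last two inputs is nonzero at the origin, because the linearization there is controllable and has real eigenvalues. For almost every $x_0$, the map $U\mapsto x_t$ is therefore a submersion almost everywhere, and it sends densities to densities.

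## 6. Conclusions

For the white-noise-driven mechanical systems considered here, the obstructions to exact additive lifting persist quantitatively. A large normalized encoder must be either inconsistent or strongly history dependent. We determined the limiting trade-off and the optimal constant for state-based lifts. At long horizons this constant tends to the input memory, which is at most the physical state dimension. General planar systems obey no such memory bound.

These are population statements about the whole lifted vector, and they do not exclude accurate short-term prediction of a particular output. The constant $\kappa_t$ diverges as $t\to0$, and we give no numerical bound for the bounded-input, one-second experiments of [1]. Explicit short-horizon constants, and the validity of $\mathsf M\le n$ for unequal damping or underactuation, remain open.

## Appendix A. Proofs of the preliminary lemmas

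*Proof of Lemma 1.* Consider the self-adjoint operator with quadratic form $\int|\nabla_x\psi|^2d\mu$. Multiplication by the square root of the density of $\mu$ transforms it into
$$-\Delta+\frac{|\nabla\mathcal E|^2}{4\theta^2}-\frac{\Delta\mathcal E}{2\theta}.$$
By (2), this dominates $-\Delta+c|x|^2-c'$ for some $c,c'>0$. The min–max principle shows that its spectrum on $\mathcal H$ is discrete. The eigenvalues there are positive and satisfy $\lambda_r\ge c''r^{1/n}$ with $c''>0$.

Let $\Pi_r$ project onto the first $r$ eigenfunctions. By (F2) and contractivity,
$$\|(I-\Pi_r)P_t\|\le\min\bigl\{1,\ C_4(1+t^{-3/2})\,r^{-1/(2n)}\bigr\}.\tag{15}$$
By (3), the same estimate holds for $P_t^*$. Thus $P_t\in\mathcal S_{2k}$ for $k=2n+1$, and $P_t=(P_{t/k})^k$ is Hilbert–Schmidt.

Next use $\min\{1,y\}\le\sqrt y$ in the estimate for $P_t^*$ and integrate against $\varepsilon^{-1}e^{-t/\varepsilon}dt$. This gives
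$$\|(I-\Pi_r)(I-\varepsilon L^*)^{-1}\|=O(r^{-1/(4n)}),$$
so the resolvent belongs to $\mathcal S_{4n+2}$.

Finally, suppose that $\|P_1\|=1$ on $\mathcal H$. By compactness, the norm is attained at some $\psi\ne0$. By (4), $P_s\psi$ is independent of $v$ for $0<s<1$. The equation $\partial_sP_s\psi=v\cdot\nabla_qP_s\psi$ then makes it constant, which is a contradiction. Hence $\|P_1\|<1$. Exponential decay follows from $\|P_t\|_{\rm HS}\le\|P_{t-1}\|\,\|P_1\|_{\rm HS}$. ∎

*Proof of Lemma 2.* By density, assume that $f$ is continuous and $\psi\in D(L)$. The functionals
$$\ell_r(\phi)=\mathbb E\Bigl[\phi(x_r)\int_0^rf^\top dw\Bigr],\qquad0\le r\le t,$$
are uniformly bounded on $L^2(\mu)$. Itô's formula gives
$$\ell_r(\phi)=\int_0^r\Bigl(\ell_s(L\phi)+\sum_jf_j(s)\langle\phi,\varphi_j\rangle\Bigr)ds$$
for $\phi\in C_c^\infty$, and (F1) extends this identity to $D(L)$. Consequently, $r\mapsto\ell_r(\phi)$ is continuous for all $\phi\in L^2(\mu)$ and continuously differentiable for $\phi\in D(L)$. The product rule yields
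$$\frac d{dr}\ell_r(P_{t-r}\psi)=\sum_jf_j(r)\langle P_{t-r}\psi,\varphi_j\rangle.$$
Integration over $[0,t]$ proves the formula. ∎
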